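# Resonance and Long Horizons in Convex Hamilton-Jacobi Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value functions generated by a time-independent concave-convex Hamiltonian are studied over long horizons, in the case where states and costates are confined to compact convex subsets of $\mathbb R^n$. No smoothness or strict convexity is assumed. The dependence on the horizon is shown to be governed by at most $n/2$ frequencies, through an estimate whose constants do not involve the Hamiltonian. Every such value function, corrected by a linear term in time, is therefore asymptotically quasi-periodic, and an exact criterion for convergence is obtained. The estimate also leads to an algorithm. When the two sets are balls and the data can be evaluated in real arithmetic, the value at horizon $\tau$ is computed to within $\varepsilon$ in a number of operations that, for fixed $n$, is polynomial in $1/\varepsilon$ and $\log\tau$. The degree of the polynomial depends only on the number of frequencies, and a lower bound shows that this dependence cannot be removed. The results apply to problems on all of $\mathbb R^n$ whose characteristics remain bounded.

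**Keywords.** Convex value functions, concave-convex Hamiltonians, large-time behavior, quasi-periodicity, turnpike theory, complexity of optimal control.

**AMS subject classification.** Primary: 49L25. Secondary: 35B40, 49N15, 90C25.

## 1. Introduction

A convex initial cost $g$ and a Lagrangian $L(x,v)$ that is convex in $x$ and $v$ jointly give rise to a value function

$$V(\tau,\xi):=\inf\Big\{g(x(0))+\int_0^\tau L(x(t),\dot x(t))\,dt\ \Big|\ x(\tau)=\xi\Big\}.\tag{1.1}$$

The corresponding Hamiltonian $H(x,y)$ is concave in $x$ and convex in $y$. Rockafellar and Wolenski [1] showed under mild growth conditions that $V(\tau,\cdot)$ is convex and that its conjugate is the value function of a dual problem. They showed further that its subgradients are carried along by the Hamiltonian system

$$\dot x\in\partial_yH(x,y),\qquad \dot y\in\partial_x[-H](x,y).\tag{1.2}$$

A solution of (1.2) with $y(0)\in\partial g(x(0))$ and $x(\tau)=\xi$ will be called a *characteristic* for $(\tau,\xi)$.

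That theory describes $V$ at each finite horizon. The applications behind it, in economic growth and in regulation, involve horizons that are long compared with the time scale of the dynamics. Two questions then arise. What can $V$ do as $\tau$ grows? Must the work of computing $V$ grow in proportion to $\tau$?

The usual answers to the first question rely on strictness. Rockafellar [2] established saddle point behavior for (1.2) when $H$ is strictly concave-convex, and Goebel [3] studied the stationary equation by duality. Turnpike theorems typically assume strict dissipativity, detectability or strong convexity; see [4], [5], [6]. General convergence theorems for Hamilton-Jacobi equations ask for strict convexity in $y$ or a substitute for it [7], [8]. Without such conditions, oscillation can persist. It is understood in special settings, such as Riccati equations [9], the von Neumann facets of growth models [10], and finite Markov decision processes [11]. Holding and Lestas [12] found linear limiting motion in a different system attached to concave-convex functions, their gradient descent-ascent flow.

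As for the second question, discretization of (1.1) gives a convex program whose size grows at least linearly with $\tau$. Hopf-Lax formulas avoid this growth when $H$ does not depend on $x$ [13], and doubling avoids it when $H$ is quadratic [14]. We know of no earlier bound that is polylogarithmic in $\tau$ for general convex problems, even in a fixed dimension. Exact computation over long horizons is already intractable for finite Markov decision processes [15].

We answer both questions for time-independent problems with bounded states and costates. The basic fact is that, at any time scale, the primal and dual problems can share at most $n/2$ frequencies of oscillation. Only shared frequencies affect the way $V$ varies with the horizon. This determines the form of $V$ for large $\tau$. It also allows all other oscillation to be averaged out of an optimal arc, after which (1.1) reduces to a short convex program. Shared frequencies turn out to be the only obstacle to an algorithm that is polynomial in $n$, $1/\varepsilon$ and $\log\tau$ together.

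Our main estimate may be regarded as a nonlinear, quantitative relative of the Katznelson-Tzafriri theorem [16], which ties the asymptotic variation of the powers of an operator to its peripheral spectrum. The passage to the limit uses an idea of Dafermos and Slemrod [17], and the averaging uses kernels of Bochner-Fejér type.

## 2. Hypotheses and Main Results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. For $a,b\in\mathbb C^n$ we put $\bar a\cdot b=\sum_k\bar a_kb_k$. The letter $C$ denotes absolute constants. A maximum over an empty family of frequencies is $0$.

**Basic Assumptions.**

(A1) *The sets $X,Y\subset\mathbb R^n$ are compact and convex, with nonempty interior and diameter at most $1$.*

(A2) *The function $H$ is continuous on $X\times Y$, concave in $x$ and convex in $y$, with $|H|\le M$.*

(A3) *The function $g$ is convex on $X$, and $g(x')-g(x)\le\sigma(x'-x)$, where $\sigma(v):=\max_{y\in Y}\langle v,y\rangle$.*

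The Lagrangian and the dual Lagrangian are

$$L(x,v):=\max_{y\in Y}\{\langle v,y\rangle-H(x,y)\},\qquad \tilde L(y,w):=\max_{x\in X}\{\langle x,w\rangle+H(x,y)\}.\tag{2.1}$$

Both are continuous and jointly convex. We define $V$ by (1.1), over Lipschitz arcs in $X$, and write $V_\tau=V(\tau,\cdot)$. The subgradients in (1.2) are taken relative to $X$ and $Y$. By the minimax theorem, $H$ has a saddle point on $X\times Y$. Its saddle value is denoted by $c$.

The bound on the diameters only fixes units. Sets of diameters $R_1$ and $R_2$ are handled by dividing $x$ by $R_1$, $y$ by $R_2$, and $H,g,V$ by $R_1R_2$. Problems on the whole space, whose Lagrangians may take the value $\infty$, are covered through the following fact, which is verified in §3.

**Proposition 2.1** (localization). *Let $H$ be finite and concave-convex on $\mathbb R^n\times\mathbb R^n$, and let $g^0$ be proper, lower semicontinuous and convex. Let $V^0$ be the value function with initial cost $g^0$ and no restriction on $x$ or $y$. If a characteristic for $(\tau,\xi)$ lies in $X\times Y$, then $V^0(\tau,\xi)=V(\tau,\xi)$ for the initial cost $g(x)=\max_{y\in Y}\{\langle x,y\rangle-(g^0)^*(y)\}$.*

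Everything else rests on the next estimate. It involves neither $M$ nor a modulus of continuity for $H$.

**Theorem 2.2** (variation of the horizon). *Assume (A1) and (A2). For every $\varepsilon\in(0,1]$ and $T>0$ there are frequencies $\omega_1,\dots,\omega_m$, with $0\le m\le n/2$, such that*

$$|V(\tau',\xi)-V(\tau,\xi)+c(\tau'-\tau)|\ \le\ \max_k|e^{i\omega_k\tau'}-e^{i\omega_k\tau}|+\varepsilon+\frac{Cn^4}{\varepsilon^6}\,\frac{|\tau'-\tau|}{T}\tag{2.2}$$

*for all $g$ satisfying (A3), all $\xi\in X$ and all $\tau,\tau'\ge T$.*

The frequencies that survive as $T\to\infty$ can be identified. Call $\omega>0$ a *resonance* of $H$ if (1.2) has a solution

$$x(t)=x_0+\operatorname{Re}(ae^{i\omega t}),\quad y(t)=y_0+\operatorname{Re}(be^{i\omega t}),\qquad \bar a\cdot b\ne0.\tag{2.3}$$

**Theorem 2.3** (large-time behavior). *Under (A1) and (A2), $H$ has at most $n/2$ resonances $\omega_1,\dots,\omega_m$. Let $\zeta(t)=(e^{i\omega_1t},\dots,e^{i\omega_mt})$, and let $\mathbb T$ be the closure of $\zeta(\mathbb R)$.*

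(a) *For every $g$ satisfying (A3) there is a Lipschitz function $W$ on $\mathbb T\times X$, convex in its second argument, such that*

$$V(\tau,\xi)+c\tau-W(\zeta(\tau),\xi)\to0\quad\text{as }\tau\to\infty,\text{ uniformly in }\xi\in X.$$

(b) *For every resonance $\omega$ there are a linear $g$ satisfying (A3) and a point $\xi$ for which $V(\tau,\xi)+c\tau$ is a nonconstant sinusoid of frequency $\omega$.*

*Thus $V_\tau+c\tau$ converges for every such $g$ if and only if $H$ has no resonance.*

There is no resonance if $H$ is strictly concave in $x$ or strictly convex in $y$. There is also none if $H$ is *separable*, meaning $H(x,y)=h(y)-f(x)$, or *even*, meaning $Y=-Y$ and $H(x,-y)=H(x,y)$. These facts are proved in §4. The bound $n/2$ is attained by $H(x,y)=\langle y,Ax\rangle$ for suitable skew-symmetric $A$.

**Corollary 2.4** (problems on the whole space). *In the setting of Proposition 2.1, let $\Xi\subset\mathbb R^n$ be nonempty. Suppose that a single bounded set contains a characteristic for each $(\tau,\xi)$ with $\tau>0$ and $\xi\in\Xi$. Then $H$ has a saddle point, with value $c$, and $V^0(\tau,\xi)+c\tau$ is asymptotically quasi-periodic as in Theorem 2.3(a), uniformly on $\Xi$. The basic frequencies are at most $n/2$ resonances of the unrestricted system (1.2).*

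Some hypothesis of boundedness is needed. For $H(x,y)=y_1+x_1y_2$, the function $\frac12\xi_1^2-\xi_2+\varphi(\xi_1-\tau)$ is a convex value function whenever $\varphi''\ge-1$, and $\varphi$ may oscillate quite arbitrarily.

Before it reaches its limit, $V$ may pass through other quasi-periodic regimes, on widely separated time scales. Their number is bounded independently of the data.

**Theorem 2.5** (finitely many regimes). *For every $n$ and $\varepsilon\in(0,1]$ there is a number $N(n,\varepsilon)$ with the following property. Under (A1), (A2) and (A3), the half-line $[0,\infty)$ is a union of at most $N(n,\varepsilon)$ intervals, on each of which (2.2) holds without its last term, for a family of at most $n/2$ frequencies attached to that interval.*

These results will be proved in §5. For the computational results we take $X=Y=\{x\mid |x|\le\frac12\}$. An *operation* is an evaluation of $H$ or $g$ at one point, an arithmetic operation or comparison on real numbers, or the evaluation of a square root, sine or cosine. An arc may have finitely many jumps, a jump $u$ being charged $\sigma(u)$. We see in §3 that this does not change $V$.

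**Theorem 2.6** (computation). *Assume (A2) and (A3), with $X$ and $Y$ these balls. There is a deterministic algorithm which, given $M$, $\tau$, $\xi$ and $\varepsilon\in(0,\frac12]$, computes $V(\tau,\xi)$ to within $\varepsilon$, together with an $\varepsilon$-optimal piecewise trigonometric arc, in at most*

$$\Big(\frac{2n}{\varepsilon}\log\Big(2+\frac{M\tau}{\varepsilon}\Big)\Big)^{C(m+1)}$$

*operations. Here $m\le n/2$ is the largest number of frequencies that the algorithm selects at any one time scale. If $H$ is separable or even, then $m=0$.*

In a fixed dimension, therefore, the work is polylogarithmic in the horizon. For separable or even Hamiltonians it is polynomial in the dimension too. That cannot be true in general.

**Theorem 2.7** (lower bound). *Let $n\ge2$, $m=\lfloor n/2\rfloor$, $M=1$ and $0<\varepsilon<1/205$. For all sufficiently large $\tau$, every deterministic algorithm that computes $V(\tau,\xi)$ to within $\varepsilon$ for all the data allowed in Theorem 2.6 needs, in the worst case, at least $(205\,\varepsilon)^{-m/2}$ evaluations of $H$.*

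These two theorems are proved in §7, where it is also observed that Theorem 2.6 fails without concavity in $x$. No attempt has been made to optimize the exponents.

## 3. Duality and Normalization

The definitions in (2.1) give

$$L(x,v)+\tilde L(y,w)\ \ge\ \langle v,y\rangle+\langle x,w\rangle\qquad(x\in X,\ y\in Y).\tag{3.1}$$

A pair of arcs solves (1.2) exactly when equality holds in (3.1) along it.

They also give $|L(x,v)-\sigma(v)|\le M$. Traversing the segment from $x$ to $x'$ in time $h$ thus costs within $Mh$ of $\sigma(x'-x)$. A jump can accordingly be replaced by a fast chord, with an arbitrarily small change in cost. The same holds for dual arcs, with the support function of $X$ in place of $\sigma$.

**Proof of Proposition 2.1.** Let $(x(\cdot),y(\cdot))$ be the characteristic. Both Lagrangians equal $\langle\dot x,y\rangle-H(x,y)$ along it. For either of them and any competing arc $\tilde x(\cdot)$, concavity in $x$ gives

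$$L(\tilde x,\dot{\tilde x})\ \ge\ \langle\dot{\tilde x},y\rangle-H(\tilde x,y)\ \ge\ L(x,\dot x)+\frac d{dt}\langle\tilde x-x,y\rangle.$$

The functions $g$ and $g^0$ agree at $x(0)$, and both have $y(0)$ as a subgradient there. Integration shows that $x(\cdot)$ is optimal in both problems, with the same cost. □

The compact sets take us outside the growth conditions of [1], so we prove the form of duality that is needed. Let $g^*(y)=\max_{x\in X}\{\langle x,y\rangle-g(x)\}$.

**Lemma 3.1** (dual formula). *With the supremum taken over Lipschitz arcs in $Y$,*

$$V(\tau,\xi)=\sup\Big\{\langle\xi,y(\tau)\rangle-g^*(y(0))-\int_0^\tau\tilde L(y,\dot y)\,dt\Big\}.\tag{3.2}$$

**Proof.** The inequality "$\ge$" follows by integrating (3.1). For the converse let $h=\tau/N$ and $x_N=\xi$. The function

$$g(x_0)+\sum_{k=0}^{N-1}\big[\langle x_{k+1}-x_k,y_k\rangle-hH(x_k,y_k)\big]$$

is continuous, convex in $(x_0,\dots,x_{N-1})\in X^N$ and concave in $(y_0,\dots,y_{N-1})\in Y^N$. It therefore has a saddle point. There its value equals

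$$g(x_0)+\sum_{k=0}^{N-1}hL\Big(x_k,\frac{x_{k+1}-x_k}h\Big).$$

By summation by parts, the value also lies within $Mh$ of

$$\langle\xi,y_{N-1}\rangle-g^*(y_0)-\sum_{k=1}^{N-1}h\tilde L\Big(y_k,\frac{y_k-y_{k-1}}h\Big).$$

These values are bounded as $h\to0$. Since $X$ and $Y$ contain balls, the polygons through the $x_k$ and through the $y_k$ have bounded length. For each $\iota>0$, then, only boundedly many of their edges are longer than $\iota$. By the uniform continuity of $H$, the two sums differ by $o(1)$ from the integral costs of the polygons, the dual polygon being held constant on the last interval. This gives "$\le$". □

By (3.2), $V_\tau$ again satisfies (A3). The mappings $g\mapsto V_\tau$ form a semigroup and are nonexpansive in the supremum norm. Also $\|V_\tau-g\|\le M\tau$, so that $V_\tau$ depends continuously on $\tau$.

Let $(\bar x,\bar y)$ be a saddle point. Translate it to the origin, subtract $c$ from $H$, and replace $g$ by $g(\bar x+x)-\langle\bar y,x\rangle-g(\bar x)$. Then $L$ becomes $L(\bar x+x,v)-\langle\bar y,v\rangle+c$, and $V$ becomes

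$$V(\tau,\bar x+\xi)-\langle\bar y,\xi\rangle-g(\bar x)+c\tau.$$

We use this *normalization* in the arguments of §§4–6. Under it, $X$ and $Y$ lie in the unit ball, $|H|\le2M$, and

$$L\ge0=L(0,0),\qquad\tilde L\ge0=\tilde L(0,0),\qquad g^*\ge0,\qquad|g|\le1,\qquad|V|\le1.\tag{3.3}$$

For the last bound, note that $V\ge\min g$ and $V(\tau,\xi)\le V(\tau,0)+\sigma(\xi)\le\sigma(\xi)$. The functions $V_\tau$, $L(x,\cdot)$ and $\tilde L(y,\cdot)$ are Lipschitz with constant $1$. An arc that comes within $\iota$ of the optimum in (1.1) or (3.2) has running cost at most $2+\iota$, however long the horizon.

## 4. Counting of Resonances

An approximate notion of resonance is needed, and it is convenient to test it at the four phases $\theta\in\Theta:=\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. A *harmonic pair* of frequency $\omega\in\mathbb R$ consists of $x_0,y_0\in\mathbb R^n$ and $a,b\in\mathbb C^n$ such that

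$$x_\theta:=x_0+\operatorname{Re}(ae^{i\theta})\in X,\qquad y_\theta:=y_0+\operatorname{Re}(be^{i\theta})\in Y\qquad(\theta\in\Theta).$$

Here and below $x_0,y_0$ denote the centers. Put $v_\theta=\operatorname{Re}(i\omega ae^{i\theta})$ and $w_\theta=\operatorname{Re}(i\omega be^{i\theta})$. The *coupling* of the pair is $|\bar a\cdot b|$, and its *defect* is

$$\frac14\sum_{\theta\in\Theta}L(x_\theta,v_\theta)+\frac14\sum_{\theta\in\Theta}\tilde L(y_\theta,w_\theta).\tag{4.1}$$

Neither quantity is changed by the normalization, under which both terms of (4.1) are nonnegative. The real and imaginary parts of $a$ and $b$ have norm at most $\frac12$. Hence each term is Lipschitz in $\omega$ with constant $\frac12$.

Let $\Omega(\eta,\kappa)$ be the set of $\omega>0$ that admit a pair with coupling at least $\eta$ and defect at most $\kappa$. If $Y$ contains a ball of radius $r_Y$, then (2.1) shows that the defect is at least $\frac12r_Y\omega|a|-2M$. Since $|a|\ge|\bar a\cdot b|$, we have

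$$\omega\le\frac{2(2M+\kappa)}{r_Y\,\eta}\qquad\text{for }\omega\in\Omega(\eta,\kappa).\tag{4.2}$$

**Lemma 4.1** (number of frequencies). *Let $\eta>0$, $\kappa\ge0$ and $r=16n\kappa/\eta$. Suppose $\omega_1,\dots,\omega_m\in\Omega(\eta,\kappa)$ are more than $r$ apart from each other and from $0$. Then $m\le n/2$. If $H$ is separable or even, then $m=0$.*

**Proof.** Take the primal half of a pair of frequency $\omega$ and the dual half of a pair of frequency $\omega'$, both pairs having defect at most $\kappa$. The function

$$F(\theta,\theta')=\langle v_\theta,y_{\theta'}\rangle+\langle x_\theta,w_{\theta'}\rangle$$

has mean zero on $\Theta\times\Theta$. By (3.1) and (3.3), its positive part has mean at most $2\kappa$. So $|F|$ has mean at most $4\kappa$. The coefficient of $e^{-i\theta+i\theta'}$ in $F$ is $\frac i4(\omega'-\omega)\,\bar a\cdot b$. Therefore

$$|\omega-\omega'|\,|\bar a\cdot b|\le16\kappa.\tag{4.3}$$

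Conjugating $a$ and $b$ turns a pair of frequency $\omega$ into one of frequency $-\omega$, with the same coupling and defect. We thus have pairs for $2m$ frequencies that are more than $r$ apart. If $2m>n$, choose $n+1$ of them and form the matrix $(\bar a_j\cdot b_k)$. Its diagonal entries have modulus at least $\eta$. By (4.3), its other entries have modulus less than $\eta/n$. The matrix is then invertible, although its rank is at most $n$. This is impossible.

In the separable and even cases, the first term of (4.1) does not increase when the velocities $v_\theta$ are replaced by $0$. For separable $H$, this is because the normalized $L$ is the sum of a function of $x$ and a function of $v$ that is least at $v=0$. For even $H$, it is because the original $L$ is convex and even in $v$, while $\sum_\theta v_\theta=0$. Applying (4.3) with primal frequency $0$ gives $\Omega(\eta,\kappa)\subset(0,16\kappa/\eta]$. □

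On taking a maximal separated family, we see that any subset of $\Omega(\eta,\kappa)$ lies within distance $r$ of a set $\{0,\omega_1,\dots,\omega_m\}$ with $m\le n/2$.

**Lemma 4.2** (exact resonances). *The set $\Omega$ of resonances is the union of the sets $\Omega(\eta,0)$ for $\eta>0$, and it has at most $n/2$ elements. For fixed $\eta$, the distance from the points of $\Omega(\eta,\kappa)$ to $\Omega\cup\{0\}$ tends to $0$ uniformly as $\kappa\searrow0$.*

**Proof.** Along a solution (2.3), equality holds in (3.1). Integration over a period shows that $L$ and $\tilde L$ vanish along it, so its defect is $0$.

Conversely, take a pair with defect $0$ and halve $a$ and $b$. The points $(x(t),\dot x(t))$ in (2.3) then lie in the convex hull of the four points $(x_\theta,v_\theta)$ of the original pair, so $L$ vanishes at them. The same goes for $\tilde L$. By (3.1), the periodic function $\langle x(t),y(t)\rangle$ is nonincreasing, hence constant. Thus equality holds in (3.1).

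The count follows from Lemma 4.1 with $\kappa=0$. The last assertion follows from (4.2), compactness, and the continuity of the defect. □

Since $L(x,v)\ge-H(x,0)\ge0$, an arc of zero cost stays where $H(\cdot,0)$ is maximal. Strict concavity in $x$ therefore excludes resonance. So, by symmetry, does strict convexity in $y$.

## 5. Variation of the Horizon and Large-Time Behavior

The first step concerns a primal loop and a dual loop of small cost, which need not be related in any way. Nearly all of their correlation is carried by approximate resonances.

**Lemma 5.1** (correlation). *Let $x(\cdot)$ and $y(\cdot)$ be $T$-periodic Lipschitz arcs in $X$ and $Y$, each of cost at most $4$ per period. Let $\hat x_j,\hat y_j$ be their Fourier coefficients at the frequencies $\nu_j=2\pi j/T$, and put $G_{jk}=\overline{\hat x_j}\cdot\hat y_k$. For an integer $B\ge1$, let $\mathcal R$ be the set of $j$ such that $|j|<B$ or $|\nu_j|\in\Omega(B^{-2},12B/T)$. Then*

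$$\sum_j|G_{jj}|\le1,\qquad\sum_{j\notin\mathcal R}|G_{jj}|\le\sqrt{18n/B}.$$

**Proof.** The first bound is immediate from the Cauchy-Schwarz inequality and Parseval's identity.

For the second, consider

$$G(s,t)=\langle x(s),y(t)\rangle=\sum_{j,k}G_{jk}e^{-i\nu_js+i\nu_kt}.$$

The function $(\partial_s+\partial_t)G$ has mean zero. By (3.1), its positive part has mean at most $8/T$, so its modulus has mean at most $16/T$. As $|G|\le1$, the mean of $|G(s+u,t+u)-G(s,t)|^2$ is at most $32|u|/T$. In other words,

$$\sum_{j,k}|G_{jk}|^2\,|e^{i(\nu_k-\nu_j)u}-1|^2\le32|u|/T.$$

Average over $u\in[0,T/B]$. When $|j-k|\ge B$, the second factor has average at least $1$. Thus

$$\sum_{|j-k|\ge B}|G_{jk}|^2\le16/B.\tag{5.1}$$

We claim next that $|G_{jk}|<B^{-2}$ if $j\notin\mathcal R$ and $|j-k|<B$. By conjugation we may suppose that $j\ge B$, so that $k>0$. The average of $(x(u),\dot x(u))$ with weight $1+\cos(\nu_ju-\theta)$ is

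$$\big(\hat x_0+\operatorname{Re}(\hat x_je^{i\theta}),\ \operatorname{Re}(i\nu_j\hat x_je^{i\theta})\big).$$

The four weights for $\theta\in\Theta$ are nonnegative, each has mean $1$, and their sum is $4$. By Jensen's inequality we obtain the primal half of a harmonic pair, with frequency $\nu_j$ and amplitude $\hat x_j$, whose term in (4.1) is at most $4/T$. In the same way we obtain a dual half with frequency $\nu_k$ and amplitude $\hat y_k$. Changing its frequency to $\nu_j$ adds at most $\pi B/T$. The resulting pair has defect at most $12B/T$ and coupling $|G_{jk}|$. This proves the claim.

We have $\sum_{|j-k|<B}|G_{jk}|\le2B$ by the Cauchy-Schwarz inequality. Combining this with the claim and (5.1), we find

$$\sum_{j\notin\mathcal R}\ \sum_k|G_{jk}|^2\le\frac{16}B+\frac{2B}{B^2}=\frac{18}B.$$

The matrix obtained from $(G_{jk})$ by setting the rows in $\mathcal R$ to zero has rank at most $n$. The sum of the moduli of its diagonal entries is at most its trace norm. That, in turn, is at most $\sqrt n$ times its Hilbert-Schmidt norm. □

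**Proposition 5.2** (basic estimate). *Let $T>0$, let $B\ge1$ be an integer, and let $D\ge2\pi B$. Suppose $\Omega(B^{-2},12B/T)$ lies within distance $D/T$ of $\{0,\omega_1,\dots,\omega_m\}$. Then for $\tau,\tau'\ge T$ and $s=\tau'-\tau$, the normalized value function satisfies*

$$\|V_{\tau'}-V_\tau\|\le\max_k|e^{i\omega_ks}-1|+9\sqrt{n/B}+(D+6)\,|s|/T.\tag{5.7}$$

**Proof.** By (3.3) we may suppose that $|s|\le T$. By symmetry it suffices to bound $V(\tau',\xi)-V(\tau,\xi)$ from above. Fix a small $\iota>0$. Let $x(\cdot)$ be $\iota$-optimal in (1.1) for $(\tau,\xi)$, and let $y(\cdot)$ be $\iota$-optimal in (3.2) for $(\tau',\xi)$.

Take $u$ with $u$ and $u+s$ both in $[0,T]$. Apply (3.1) to $x(t),y(t)$ on $[0,u]$, and to $x(t),y(t+s)$ on $[u,\tau]$. Adding the inequality $g(x(0))+g^*(y(0))\ge\langle x(0),y(0)\rangle$, we get

$$V(\tau',\xi)-V(\tau,\xi)-2\iota\ \le\ \langle x(u),y(u+s)-y(u)\rangle-\int_u^{u+s}\tilde L(y,\dot y)\,dt.$$

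The modulus of the last term has integral at most $3|s|$ with respect to $u$.

Now restrict both arcs to $[0,T)$ and extend them periodically. The values of $u\in[0,T]$ excluded above have measure $|s|$. For them, the left side is at most $2$ and the inner product is at least $-1$. Averaging over $u$ gives

$$V(\tau',\xi)-V(\tau,\xi)-2\iota\ \le\ \Gamma(s)-\Gamma(0)+\frac{6|s|}T,\qquad\Gamma(s):=\frac1T\int_0^T\langle x(u),y(u+s)\rangle\,du.$$

Each periodic arc has one jump per period, which costs at most $1$. Replacing the jumps by fast chords changes $\Gamma$ arbitrarily little and yields loops to which Lemma 5.1 applies. For these loops, $\Gamma(s)=\sum_jG_{jj}e^{i\nu_js}$. Every $j\in\mathcal R$ has

$$|e^{i\nu_js}-1|\le\max_k|e^{i\omega_ks}-1|+D|s|/T.$$

The other indices contribute at most $2\sqrt{18n/B}\le9\sqrt{n/B}$ to $|\Gamma(s)-\Gamma(0)|$. Let $\iota\searrow0$. □

**Proof of Theorem 2.2.** Take $B=\lceil81n/\varepsilon^2\rceil$. Lemma 4.1 supplies at most $n/2$ frequencies, independent of $g$, for which Proposition 5.2 applies with $D=192nB^3$. □

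**Proof of Theorem 2.3.** The number of resonances is bounded in Lemma 4.2. Fix $s$ and $B$ in Proposition 5.2, and let $T\to\infty$. By Lemma 4.2 we may use the exact resonances as frequencies, with $D/T\to0$. On letting $B\to\infty$ afterward, we obtain

$$\limsup_{\tau\to\infty}\|V_{\tau+s}-V_\tau\|\le\max_k|e^{i\omega_ks}-1|.\tag{5.8}$$

The functions $V_\tau$ are uniformly bounded and uniformly Lipschitz. Choose $\tau^\nu\to\infty$ such that $V_{\tau^\nu}$ converges uniformly to a function $U_0$ and $\zeta(\tau^\nu)$ converges to some $\zeta_*\in\mathbb T$. Let $U_t$ be the value function with initial cost $U_0$. Nonexpansiveness gives

$$\|V_{\tau^\nu+t}-U_t\|\le\|V_{\tau^\nu}-U_0\|\qquad\text{for all }t\ge0.\tag{5.9}$$

Hence (5.8) implies

$$\|U_{t'}-U_t\|\le\max_k|\zeta_k(t')-\zeta_k(t)|.$$

The set $\zeta([0,\infty))$ is dense in the compact group $\mathbb T$. There is consequently a Lipschitz function $W$ on $\mathbb T\times X$, convex in its second argument, with $U_t=W(\zeta_*\zeta(t),\cdot)$. By (5.9), for all $\tau\ge\tau^\nu$,

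$$\|V_\tau-W(\zeta(\tau),\cdot)\|\le\|V_{\tau^\nu}-U_0\|+\max_k|\zeta_k(\tau^\nu)-\zeta_{*k}|.$$

This proves (a).

For (b), take the solution (2.3), along which both costs vanish. For each $u$, the function $t\mapsto\langle x(t-u),y(t)\rangle$ is periodic and, by (3.1), nonincreasing. It therefore equals its mean,

$$\langle x_0,y_0\rangle+\tfrac12\operatorname{Re}(\bar a\cdot b\,e^{i\omega u}).$$

Let $g=\langle\cdot,y(0)\rangle$ and $\xi=x(0)$. Formulas (3.2) and (1.1) give

$$\langle x(0),y(\tau)\rangle\le V(\tau,\xi)\le\langle x(-\tau),y(0)\rangle.$$

Both bounds equal the mean just displayed, with $u=\tau$. □

**Proof of Corollary 2.4.** After scaling, choose balls $X$ and $Y$ such that the closed convex hull of the characteristics lies in the interior of $X\times Y$. Proposition 2.1 and Theorem 2.3 then give the asymptotic formula. It remains to identify $c$ and the frequencies.

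Let $(\bar x,\bar y)$ be a cluster point, as $\tau\to\infty$, of the time averages of the characteristics. Their average velocities tend to $0$. Equality in (3.1) and Jensen's inequality give $L(\bar x,0)+\tilde L(\bar y,0)\le0$. So $(\bar x,\bar y)$ is a saddle point on $X\times Y$. Being interior, it is a saddle point on the whole space.

Normalize at this point, and consider a solution (2.3) in $X\times Y$. Since $L(x,\dot x)=0$, the maximum defining $L$ is attained at the interior point $0$ as well as at $y(t)$. It is therefore the maximum over all of $\mathbb R^n$. The same applies to $\tilde L$. Thus (2.3) solves the unrestricted system. □

**Proof of Theorem 2.5.** All the normalized functions $V_\tau$ are restrictions of functions on the unit ball that are bounded by $1$ and Lipschitz with constant $1$. They can therefore be covered by closed sets of diameter at most $\varepsilon/4$, whose number depends only on $n$ and $\varepsilon$.

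For each such set that $V_\tau$ visits, let $\alpha$ be the first time of a visit and $\beta\le\infty$ the supremum of the times of visits. The intervals from $\alpha$ to $\beta$ cover $[0,\infty)$. If $t$ is the time of a visit, nonexpansiveness gives

$$\|V_{\alpha+u'}-V_{\alpha+u}\|\le\varepsilon/2+\|V_{t+u'}-V_{t+u}\|\qquad(u,u'\ge0).$$

If $\beta=\infty$, let $t\to\infty$ and use (5.8). This proves the required inequality on $[\alpha,\infty)$. If $0<\beta<\infty$, take $t=T=\beta$ and apply Theorem 2.2 with $\varepsilon/4$ in place of $\varepsilon$. The required inequality then holds on each part of a division of $[\alpha,\beta]$ into at most $Cn^4\varepsilon^{-7}$ equal parts. The case $\beta=0$ is trivial. □

## 6. Reduction to a Short Convex Program

Averaging the time translates of an arc does not increase its running cost, but it disturbs the endpoints. Proposition 5.2 says which translations can be tolerated. We average over those, by means of kernels of finite rank.

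**Lemma 6.1** (averaging kernels). *Let $P>0$, $\beta,\delta\in(0,\frac12]$ and $\omega_1,\dots,\omega_m>0$. There are $(2N+1)^{m+1}$ explicit nonnegative $P$-periodic trigonometric polynomials $\varphi_l$, with $N\le((m+2)/(\beta\delta))^C$, such that*

$$\sum_l\varphi_l(t)\varphi_l(u)=K(t-u).$$

*Here $K$ is even, has integral $1$ over a period, and has integral at least $1-\delta$ over*

$$S:=\{s\ \mid\ |s|\le\beta P/4,\ \ |e^{i\omega_ks}-1|\le2\beta\text{ for all }k\}.$$

**Proof.** Let $\nu_0=2\pi/P$, and let $\nu_k$ be a multiple of $\nu_0$ nearest to $\omega_k$. Put $f(\theta)=\cos^{2N}(\theta/2)$ and $\theta_p=2\pi p/(2N+1)$. Averaging over the points $\theta_p$ is exact for trigonometric polynomials of degree at most $2N$. Hence

$$\frac1{2N+1}\sum_{p=0}^{2N}f(\theta-\theta_p)f(\theta'-\theta_p)=F(\theta-\theta'),$$

where $F$ is the normalized convolution of $f$ with itself. For $l\in\{0,\dots,2N\}^{m+1}$, let $\varphi_l(t)$ be $\prod_{k=0}^mf(\nu_kt-\theta_{l_k})$ times a common positive factor. Then $K(s)$ is proportional to $\prod_kF(\nu_ks)$. We choose the factor to give $K$ integral $1$.

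The Fourier coefficients of $F$ are nonnegative, and its mean is at least $(2N+1)^{-2}$. So $\prod_kF(\nu_ks)$ has mean at least $(2N+1)^{-2m-2}$.

Also $F\le1$ everywhere, and $F(\theta)\le e^{-N\beta^2/16}$ when $|e^{i\theta}-1|>\beta$. Indeed, each $e^{i\theta_p}$ is then more than $\beta/2$ away from $1$ or from $e^{i\theta}$.

If $|s|\le P/2$ and $|e^{i\nu_ks}-1|\le\beta$ for $k=0,\dots,m$, then $|s|\le\beta P/4$, and it follows that $s\in S$. The rest of the period thus carries mass at most

$$(2N+1)^{2m+2}e^{-N\beta^2/16}.$$

This is at most $\delta$ for some $N$ of the stated size. □

Rescale time so that $M=1$ before normalization, and suppose $\tau>\varepsilon$. Let $C_0$ be a large absolute constant, and set

$$t_j=2^{-j}\tau/4\quad(1\le j\le J),\qquad\delta=\frac{\varepsilon}{C_0J},\qquad B=\lceil81n/\delta^2\rceil,$$

where $J$ is the least positive integer with $t_J\le\varepsilon/C_0$. The *blocks* of level $j$ are $[2t_j,4t_j]$ and $[\tau-4t_j,\tau-2t_j]$. The $2J$ blocks tile $[2t_J,\tau-2t_J]$.

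For each $j$, suppose given frequencies that satisfy the hypothesis of Proposition 5.2 with $T=t_j/2$ and a common $D$. Apply Lemma 6.1 to them, with $P=4t_j$ and $\beta=\delta/(2D+14)$, to get $K_j$ and $S_j$. Then $S_j\subset[-t_j/2,t_j/2]$, and (5.7) gives

$$\|V_{t_j\pm s}-V_{t_j}\|\le2\delta\qquad\text{for all }s\in S_j\text{ and all initial costs satisfying (A3)}.\tag{6.1}$$

For a block $I$ of level $j$, use the polynomials $\varphi_l$ of that level to define

$$p_l(t)=\varphi_l(t)\int_0^P\varphi_l(u)\,du,\qquad q_{Il}=\int_Ip_l(t)\,dt.$$

The $p_l$ are nonnegative and sum to $1$.

The variables of our program are *nodes* $(a_{Il},v_{Il})\in X\times\mathbb R^n$. On each block they define an arc $x_I=\sum_lp_la_{Il}$, and they must satisfy

$$\dot x_I=\sum_lp_lv_{Il},\qquad|v_{Il}|\le N\sum_{k=0}^m\nu_k.\tag{6.2}$$

The first condition is a finite system of linear equations on Fourier coefficients. Let $x(\cdot)$ equal $x_I$ on each block, be held constant on the two remaining end intervals, and finish with a jump to $\xi$. The program is

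$$(\mathcal P)\qquad\text{minimize}\quad g(x(2t_J))+\sum_{I,l}q_{Il}L(a_{Il},v_{Il})+\sum_{\text{jumps }u\text{ of }x(\cdot)}\sigma(u)\quad\text{subject to (6.2)}.$$

This is a convex program. It can be written down without knowing the saddle point. Indeed, $\sum_lq_{Il}=|I|$, and $\sum_lq_{Il}v_{Il}$ is the increment of $x_I$ over $I$. The normalization therefore shifts the objective by the same constant as it shifts $V(\tau,\xi)$, up to an error of at most $4t_J$.

**Proposition 6.2** (accuracy of the program). *Every feasible point of $(\mathcal P)$ gives an arc whose cost exceeds the objective by at most $\varepsilon/4$. Moreover $\min(\mathcal P)\le V(\tau,\xi)+\varepsilon/4$.*

**Proof.** By (6.2) and convexity, the cost of $x_I$ over $I$ is at most $\sum_lq_{Il}L(a_{Il},v_{Il})$. The end intervals cost at most $Ct_J$. This proves the first assertion. The second takes two steps.

*Step 1: averaging from coarse scales to fine ones.* Let $\mu_j$ be the restriction of $K_j$ to $S_j$, normalized to be a probability measure. It is symmetric.

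Let $E(t,z)$ be the value at $(t,\xi)$ for the initial cost $\sigma(\cdot-z)$. This is the infimum of the cost of going from $z$ to $\xi$ in time $t$. It is convex in $z$, and (6.1) applies to it uniformly in $z$.

We construct Lipschitz arcs $x^j$ in $X$ that end at $\xi$, along with functions $\lambda^j\ge L(x^j,\dot x^j)$. Write

$$Z_j=g(x^j(0))+\int_0^\tau\lambda^j\,dt.$$

Begin with a $\delta$-optimal arc $x^0$ and $\lambda^0=L(x^0,\dot x^0)$. For $j\ge1$ put

$$x^j=\mu_j*x^{j-1},\qquad\lambda^j=\mu_j*\lambda^{j-1}\qquad\text{on }[t_j,\tau-t_j].$$

On the two end intervals, let $x^j$ be $\delta$-optimal for $V(t_j,x^j(t_j))$ and for $E(t_j,x^j(\tau-t_j))$, and let $\lambda^j=L(x^j,\dot x^j)$.

By the convexity of $V(t_j,\cdot)$ and $E(t_j,\cdot)$, the quantity $Z_j-2\delta$ is at most the $\mu_j$-average over $s$ of

$$V\big(t_j,x^{j-1}(t_j+s)\big)+\int_{t_j+s}^{\tau-t_j+s}\lambda^{j-1}\,dt+E\big(t_j,x^{j-1}(\tau-t_j+s)\big).$$

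By (6.1), the horizons in the first and last terms can be changed to $t_j+s$ and $t_j-s$, with a total error of at most $4\delta$. After that change, the expression is at most $Z_{j-1}$. Hence

$$Z_j\le V(\tau,\xi)+(6j+1)\delta.\tag{6.3}$$

In particular, $\int_0^\tau\lambda^j\,dt\le3$ for all $j$.

*Step 2: choice of the nodes.* Let $I$ be a block of level $j$. It lies at distance at least $2t_j$ from the ends of $[0,\tau]$. The radii of the supports of $\mu_{j+1},\dots,\mu_J$ add up to at most $t_j/2$. On $I$ we therefore have

$$x^J=\mu_j*z,\qquad\lambda^J\ge\mu_j*L(z,\dot z),\qquad\text{where }z:=\mu_{j+1}*\dots*\mu_J*x^{j-1}.$$

Only the values of $z$ on $I+[-t_j/2,t_j/2]$ enter here. That interval has length $3t_j$, and the cost of $z$ over it is at most $3$.

Extend $z$ from that interval to a loop of period $P=4t_j$, by moving quickly to the origin, resting there, and moving quickly back. The loop costs at most $6$ per period.

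Let $(a_{Il},v_{Il})$ be the average of $(z,\dot z)$ over a period with weight $\varphi_l$. Then $x_I=K_j*z$, and the equation in (6.2) holds. The bound in (6.2) follows from integration by parts and Bernstein's inequality

$$\int_0^P|\dot\varphi_l|\le N\Big(\sum_k\nu_k\Big)\int_0^P\varphi_l.$$

The kernel $K_j$ is a mixture of $\mu_j$ with another probability measure, the latter having weight at most $\delta$. Hence $|x_I-x^J|\le\delta$ on $I$. By Jensen's inequality,

$$\sum_lq_{Il}L(a_{Il},v_{Il})\le\int_IK_j*L(z,\dot z)\,dt\le\int_I\lambda^J\,dt+6\delta.$$

Each jump between blocks costs at most $2\delta$. Finally, (A3) and the inequality $\sigma\le L+2$ give

$$g(x^J(2t_J))\le g(x^J(0))+\int_0^{2t_J}\lambda^J\,dt+4t_J,$$

$$\sigma\big(\xi-x^J(\tau-2t_J)\big)\le\int_{\tau-2t_J}^\tau\lambda^J\,dt+4t_J.$$

The objective at these nodes is thus at most $Z_J+C(J\delta+t_J)$. The assertion follows from (6.3) when $C_0$ is large enough. □

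## 7. Computation and Its Limits

From now on $X$ and $Y$ are the balls of radius $\frac12$, and $M=1$. We use the following standard consequence of the ellipsoid method ([18; §4.3], [19]).

Let a convex body in $\mathbb R^d$ be given by a membership test and by concentric inner and outer balls of radii $r$ and $R$. Let a convex function on it be bounded in modulus by $A$. The function can be minimized to within $\iota$ by a number of tests, evaluations and arithmetic operations polynomial in $d$ and $\log(2+AR/(r\iota))$. The evaluations need only polynomially many correct digits.

In particular, $L$ and $\tilde L$ can be evaluated through (2.1) at a cost polynomial in the number of digits required. It remains to find the frequencies. The test below adapts the construction of barycentric spanners by Awerbuch and Kleinberg [20].

**Lemma 7.1** (location of frequencies). *Given $\eta\in(0,1]$ and $\kappa>0$, one can compute $m\le n/2$ frequencies, each at most $12/\eta$, such that $\Omega(\eta,\kappa)$ lies within distance $(2n/\eta)^C\kappa$ of $\{0,\omega_1,\dots,\omega_m\}$. The number of operations is polynomial in $n$, $1/\eta$ and $\log(2+1/\kappa)$. If $H$ is separable or even, then $m=0$.*

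**Proof.** We first give a test that accepts $\omega$ whenever $\omega\in\Omega(\eta,\kappa)$, and accepts it only if $\omega\in\Omega(\eta',4\kappa)$, where $\eta'\ge(\eta/2n)^C$.

The defect is a convex function of $(x_0,a,y_0,b)$. Let $\mathcal A\subset\mathbb C^n=\mathbb R^{2n}$ be the set of amplitudes $a$ of pairs with frequency $\omega$ and defect at most $\kappa$. The saddle point shows that $0\in\mathcal A$.

Given a vector $u$, minimize to within $1$ the convex function

$$-\langle u,a\rangle+\frac{|u|+1}\kappa\max\{0,\ \text{defect}-\kappa\}.$$

This produces a pair of defect at most $2\kappa$ for which $\langle u,a\rangle\ge\max_{\mathcal A}\langle u,\cdot\rangle-1$.

Let $\iota=\eta/(6\sqrt{8n})$, and start with the matrix $Q=\iota^2I$. Choose coordinates that are orthonormal for the form $a^{\mathsf T}Q^{-1}a$, and apply the minimization to each coordinate and its negative. If a value at least $1$ is obtained, record the amplitude $a$, replace $Q$ by $Q+aa^{\mathsf T}$, and repeat.

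Each replacement at least doubles $\det Q$. After $q$ replacements, $2^q\iota^{4n}\le(1+q)^{2n}$. So the process stops, having recorded at most $q_0=Cn\log(2n/\eta)$ amplitudes $a_j$.

At that point every $a\in\mathcal A$ has $a^{\mathsf T}Q^{-1}a\le8n$. It is therefore within $\eta/6$ of a real combination $\sum_j\alpha_ja_j$ with $\sum_j\alpha_j^2\le8n$. Carry out the same process for the dual amplitudes, obtaining vectors $b_k$. If $\omega\in\Omega(\eta,\kappa)$, it follows that

$$\max_{j,k}|\bar a_j\cdot b_k|\ge\eta':=\frac\eta{16nq_0}.$$

Accept $\omega$ when this inequality holds. The corresponding primal and dual halves then form a pair of defect at most $4\kappa$, as required.

Now we locate the frequencies. If $\kappa\ge1$, then (4.2) gives $\Omega(\eta,\kappa)\subset(0,12\kappa/\eta]$, and we take $m=0$. Otherwise $\Omega(\eta,\kappa)\subset(0,12/\eta]$, and we may suppose the problem already solved for $2\kappa$.

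The set $\Omega(\eta,\kappa)$ is then covered by at most $n/2+1$ known subintervals of $(0,12/\eta]$, of length polynomial in $2n/\eta$ times $\kappa$. Place a grid of spacing at most $\kappa$ on them. The defect is Lipschitz in $\omega$ with constant $1$, so every point of $\Omega(\eta,\kappa)$ is within $\kappa$ of a grid point in $\Omega(\eta,2\kappa)$.

Test the grid points with $2\kappa$ in place of $\kappa$. Those accepted lie in $\Omega(\eta',8\kappa)$. Select among them a maximal family separated as in Lemma 4.1. It has at most $n/2$ members, and none in the separable or even case. Together with $0$, it covers $\Omega(\eta,\kappa)$ to within

$$128n\kappa/\eta'+\kappa.$$

This radius does not depend on the radius at the preceding stage. The number of stages is $O(\log(2+1/\kappa))$. □

**Proof of Theorem 2.6.** Rescale time so that $M=1$. If $\tau\le\varepsilon/2$, the value $g(\xi)$ and the constant arc will do. If $\varepsilon/2<\tau\le\varepsilon$, halve $\varepsilon$. We may thus use the parameters of §6, for which $J\le C\log(2+\tau/\varepsilon)$.

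At each level $j$, apply Lemma 7.1 with $\eta=B^{-2}$ and $\kappa=24B/t_j$. This supplies the frequencies required in §6, with $D\le(2n/\delta)^C$. By Lemma 6.1, the program $(\mathcal P)$ has at most $(2nJ/\varepsilon)^{C(m+1)}$ nodes.

Its coefficients are integrals of explicit trigonometric polynomials. They can be computed in a number of operations polynomial in the number of nodes. The rounding in Lemma 6.1 can be done by bisection.

Parameterize the solution space of the equations in (6.2) by an orthonormal basis. In that space, the feasible set is a convex body containing a ball around the point where all nodes vanish. The logarithms of its inner and outer radii, and of the oscillation of the objective, are bounded in modulus by a polynomial in $nJ/\varepsilon$. The ellipsoid method therefore solves $(\mathcal P)$ to within $\varepsilon/4$ in the stated number of operations. Proposition 6.2 shows that the resulting value and arc are accurate to within $\varepsilon$. □

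**Proof of Theorem 2.7.** Identify $\mathbb R^{2m}$ with $\mathbb C^m$, ignoring the last coordinate if $n$ is odd. Let $A$ multiply the $k$th coordinate by $i\omega_k$, where the $\omega_k\in(0,1)$ are rationally independent. Let $\mathcal T$ be the torus on which every complex coordinate has modulus $1/(2\sqrt m)$. Fix $z\in\mathcal T$, and take

$$H(x,y)=\langle y,Ax\rangle-\varphi(x),\qquad g(x)=\tfrac12|x-z|,\qquad\xi=e^{\tau A}z.$$

Then $L(x,v)=\frac12|v-Ax|+\varphi(x)$. For $\varphi=0$ we have $V(\tau,\xi)=0$.

Let $d=12\varepsilon$. For $p\in\mathcal T$ consider instead

$$\varphi_p(x)=\max\{0,\ 2\langle p,x\rangle-\tfrac12+d\}.$$

This function is convex and Lipschitz with constant $1$. It equals $d$ at $p$, and it vanishes at the points of $X$ whose distance from $p$ is at least $\sqrt d$.

Since $e^{tA}$ is orthogonal, the total cost of any arc is at least $\frac12\sup_t|x(t)-e^{tA}z|$. An arc that strays more than $d/2$ from the orbit of $z$ thus costs at least $3\varepsilon$. Any other arc costs at least

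$$\int_0^\tau\max\{0,\ \varphi_p(e^{tA}z)-d/2\}\,dt.$$

This tends to $\infty$ with $\tau$, because the orbit is equidistributed on $\mathcal T$. So $V(\tau,\xi)\ge3\varepsilon$ for all large $\tau$.

Two points of $\mathcal T$ whose phases differ by $\theta\in[-\pi,\pi]^m$ are at distance at least $|\theta|/(\pi\sqrt m)$. A ball of radius $R$ in $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}R^m$. The points within $2\sqrt d$ of a given point therefore make up a fraction at most $(2\pi ed)^{m/2}$ of $\mathcal T$.

Hence we can choose at least $(205\,\varepsilon)^{-m/2}$ points $p$ that are at least $2\sqrt d$ apart. For these, the sets $\{x\in X\mid\varphi_p(x)>0\}$ are disjoint. When run on $\varphi=0$, a correct algorithm must evaluate $H$ at some $x$ in each of these sets. Otherwise it would return the same answer for $\varphi=0$ and for some $\varphi_p$. □

Concavity in $x$ is essential to Theorem 2.6, even in one dimension. Take $g=0$, $\xi=0$ and $\tau\ge2$. For $H=0$ the value is $0$. For

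$$H(x,y)=\max\{0,\ \tau^{-1}-|x-p|\},$$

which is Lipschitz with constant $1$, resting at $p$ and then jumping to $0$ gives a value at most $-\frac34$. There are $\lfloor\tau/2\rfloor$ such Hamiltonians that are nonzero on disjoint subsets of $X$. At least that many evaluations are needed to compute the value to within $\frac13$.

## References

1. R. T. Rockafellar and P. R. Wolenski, "Convexity and duality in Hamilton-Jacobi theory," IIASA Interim Report IR-98-057, 1998.
2. R. T. Rockafellar, "Saddle points of Hamiltonian systems in convex problems of Lagrange," J. Optim. Theory Appl. 12 (1973), 367–390.
3. R. Goebel, "Duality and uniqueness of convex solutions to stationary Hamilton-Jacobi equations," Trans. Amer. Math. Soc. 357 (2005), 2187–2203.
4. E. Trélat and E. Zuazua, "Turnpike in optimal control and beyond: a survey," arXiv:2503.20342.
5. C. Esteve, H. Kouhkouh, D. Pighin and E. Zuazua, "The turnpike property and the long-time behavior of the Hamilton-Jacobi-Bellman equation for finite-dimensional LQ control problems," arXiv:2006.10430.
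6. J. Sun and L. Yuan, "Partial exponential turnpike phenomenon in linear-convex optimal control," arXiv:2602.07476.
7. A. Fathi, "Sur la convergence du semi-groupe de Lax-Oleinik," C. R. Acad. Sci. Paris Sér. I 327 (1998), 267–270.
8. G. Barles and P. E. Souganidis, "On the large time behavior of solutions of Hamilton-Jacobi equations," SIAM J. Math. Anal. 31 (2000), 925–939.
9. M. A. Shayman, "Phase portrait of the matrix Riccati equation," SIAM J. Control Optim. 24 (1986), 1–65.
10. L. W. McKenzie, "Turnpike theory," Econometrica 44 (1976), 841–865.
11. M. Akian and S. Gaubert, "Spectral theorem for convex monotone homogeneous maps, and ergodic control," Nonlinear Anal. 52 (2003), 637–679.
12. T. Holding and I. Lestas, "Stability and instability in saddle point dynamics, Part I," IEEE Trans. Automat. Control 66 (2021), 2933–2944.
13. J. Darbon and S. Osher, "Algorithms for overcoming the curse of dimensionality for certain Hamilton-Jacobi equations arising in control theory and elsewhere," Res. Math. Sci. 3 (2016), article 19.
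14. B. D. O. Anderson, "Second-order convergent algorithms for the steady-state Riccati equation," Internat. J. Control 28 (1978), 295–306.
15. N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi, "On the complexity of value iteration," Proceedings of ICALP 2019.
16. Y. Katznelson and L. Tzafriri, "On power bounded operators," J. Funct. Anal. 68 (1986), 313–328.
17. C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," J. Funct. Anal. 13 (1973), 97–106.
18. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, 1988.
19. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
20. B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," J. Comput. System Sci. 74 (2008), 97–114.
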